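# NECESSARY AND SUFFICIENT CONDITIONS FOR UNIFORM EIGHTH ORDER CONVERGENCE OF A JARRATT-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eighth order method analysed by Jaiswal evaluates only $F$ and $F'$, but its order was proved under a Lipschitz condition on $F'''$. We determine how much of that condition is needed, assuming at the outset only that $F'$ is continuous and is invertible at the solution. In real Banach spaces, order eight holds uniformly for nearby right-hand sides and for bounded, uniformly nonsingular linear perturbations of $F$ if and only if $F$ is of class $C^3$ and
$$\big(\|F''(x)\|^2+\|F'''(x)\|\big)^2\,\|F'''(x)-F'''(x')\|\le\alpha\|x-x'\|$$
near the solution. For one real equation no perturbations are needed: order eight holds uniformly for nearby right-hand sides if and only if, locally, $F$ is of class $C^3$ and the cube of $(F^{-1})'''$ is Lipschitz continuous. Both conditions force $F'''$ to be Hölder continuous with the sharp exponent $1/3$.

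*2020 Mathematics Subject Classification.* Primary 65J15; Secondary 65H05, 41A27, 39B22.

*Key words and phrases.* Jarratt-type method, order of convergence, inverse theorem, Banach space, Fréchet derivative.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subset X$ be open, and let $F:D\to Y$ be continuously Fréchet differentiable. We consider the iterative solution of
$$F(x)=y \tag{1.1}$$
near a point $x^*\in D$ at which $F'(x^*)$ is invertible. These assumptions are in force throughout.

Multipoint methods are meant to reach a high order without evaluating higher derivatives. The method analysed by Jaiswal [5] consists of Jarratt's step [6] and two corrections:
$$\begin{aligned}
d_n&=F'(x_n)^{-1}(F(x_n)-y),\qquad z_n=x_n-\tfrac23d_n,\\
A_n&=\tfrac12\big(3F'(z_n)-F'(x_n)\big),\\
u_n&=x_n-\tfrac12d_n-\tfrac12A_n^{-1}(F(x_n)-y),\\
v_n&=u_n-A_n^{-1}(F(u_n)-y),\\
x_{n+1}&=v_n-A_n^{-1}(F(v_n)-y).
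\end{aligned} \tag{1.2}$$
His proof of order eight uses the hypothesis
$$\|F'''(x)-F'''(x')\|\le\alpha\|x-x'\|. \tag{1.3}$$
Argyros, George and Erappa [1] objected that $F'''$ does not occur in the method. They proved local convergence from conditions on $F'$ alone, and left the order to be estimated numerically. (Formula (1.2) is the version used in their proof; their displayed method has two misprints.)

Later work recovered high orders for related methods. George et al. [4] obtained orders four, six and eight from conditions on the first three derivatives, and Bate et al. [3] obtained orders four and six from conditions of the same kind. Jiao and Gao [7] gave rates for scalar interpolatory methods under Hölder conditions. These results give sufficient conditions. For quadrature, Tsang [13] proved a converse by constructing bad integrands. Our question is different: for exactly which operators does (1.2) have order eight?

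The question needs a notion of order that matches what convergence theorems provide. Adding an affine map to $F$ changes neither $F''$, nor $F'''$, nor the differences $F'(x)-F'(x')$. An order estimate that depends only on local bounds for these quantities and for $F'(x^*)^{\pm1}$ therefore holds for a whole family of equations $F(x)+Bx=y$. We call the order *uniform* if the estimate is locally uniform in $y$, and *stable* if it is also uniform in the linear operator $B$. Precise definitions are given in Section 2. For method (1.2) we prove the following.

* In every real Banach space, stable order eight is equivalent to the weighted Lipschitz condition in the abstract. In particular, if $F''(x^*)\ne0$, it is equivalent to (1.3) near $x^*$.
* If $F'$ is Hölder continuous and the weighted condition fails, then $F+B$ has uniform order eight only for a meagre set of operators $B$.
* On the real line, uniform order eight is equivalent to $F\in C^3$ together with Lipschitz continuity of $\big((F^{-1})'''\big)^3$, both locally.

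An example shows why no linear smoothness class can be the answer. Near $x^*=0$, let
$$F_1(x)=x+x|x|^{7/3},\qquad F_2(x)=x+x^2.$$
Both functions have stable order eight, although $F_1$ violates (1.3). Their sum does not even have uniform order eight.

The difficulty is that the error of (1.2) is a product of three factors. A bound on the product does not say which factor is small, and the answer may change from point to point. After rescaling, we meet a functional equation which says that at each pair of points at least one of two linear identities holds. One of them is exactness of the Radau quadrature rule; single equations of that kind are studied in [9]. The passage from rigidity to estimates by rescaling is borrowed from regularity theory, as in [11]. Our use of sets of limit values in place of equicontinuity is related to the half-relaxed limits of [2].

Section 2 states and proves the theorems for a family of methods containing (1.2). Section 3 gives examples.

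## 2. Local convergence

Fix an integer $m\ge1$ and put $\theta=1/(m+1)$. Let $H$ and $W$ be real power series, convergent near $0$, with
$$H(t)=1-\tfrac12t+\tfrac12t^2+O(t^3),\qquad W(t)=1-t+(1+\nu)t^2+O(t^3). \tag{2.1}$$
One cycle of the method takes $x$ to $u_m$, where
$$\begin{aligned}
d&=F'(x)^{-1}(F(x)-y),\qquad z=x-\tfrac23d,\\
S&=\tfrac32F'(x)^{-1}(F'(z)-F'(x)),\qquad u_0=x-H(S)d,\\
u_{j+1}&=u_j-W(S)F'(x)^{-1}(F(u_j)-y),\qquad 0\le j<m.
\end{aligned} \tag{2.2}$$
Method (1.2) is the case $m=2$, $H(t)=1-t/(2+2t)$, $W(t)=1/(1+t)$, for which $\nu=0$. The sixth order method of Sharma and Arora [10] has $m=1$ and $\nu=-1$.

We write $U(b,h)$ for the open ball with center $b$ and radius $h$. If $\beta=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$, then $\operatorname{Lip}(\beta)$ denotes the maps whose $k$th derivative exists and is $\gamma$-Hölder on some ball about $x^*$.

Let $\mathcal B$ be the set of $B\in L(X,Y)$ for which $F'(x^*)+B$ is invertible. Let $\mathcal B_\Lambda$ be the subset on which $\|B\|\le\Lambda$ and $\|(F'(x^*)+B)^{-1}\|\le\Lambda$. Put $F_B=F+B$. Denote by $T_B(\hat x,x)$ the result of one cycle started at $x$, for the operator $F_B$ and the right-hand side $y=F_B(\hat x)$.

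For $p>1$, we say that $F_B$ has *uniform order* $p$ if there are $\rho,C>0$ such that
$$\|T_B(\hat x,x)-\hat x\|\le C\|x-\hat x\|^p\qquad\text{for all }\hat x,x\in U(x^*,\rho). \tag{2.3}$$
The iterates then converge to $\hat x$ with Q-order at least $p$ whenever $\hat x$ and $x_0$ are close enough to $x^*$. We say that $F$ has *stable order* $p$ if, for each $\Lambda$, one pair $\rho,C$ serves for all $B\in\mathcal B_\Lambda$.

When the derivatives exist, define the scalar functions
$$N(x)=\|F''(x)\|^2+\|F'''(x)\|$$
and, for $X=Y=\mathbb R$,
$$\Gamma(x)=F'''(x)-3(1-2\nu)\frac{F''(x)^2}{F'(x)}.$$

**Theorem 2.1.** *Let $\nu\ne\frac12$. The following are equivalent.*

*(a) $F$ has stable order $2m+4$.*

*(b) On some ball about $x^*$, $F$ is of class $C^3$ and, for some $\alpha$,*
$$N(x)^m\|F'''(x)-F'''(x')\|\le\alpha\|x-x'\|. \tag{2.4}$$

*If $F'$ is Hölder continuous near $x^*$ with some positive exponent, they are also equivalent to:*

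*(c) The set of $B\in\mathcal B$ for which $F_B$ has uniform order $2m+4$ is not meagre in $L(X,Y)$.*

**Theorem 2.2.** *Let $X=Y=\mathbb R$. Then $F$ has uniform order $2m+4$ if and only if, on some interval about $x^*$, $F$ is of class $C^3$ and, for some $\alpha$,*
$$|\Gamma(x)|^m|F'''(x)-F'''(x')|\le\alpha|x-x'|. \tag{2.5}$$
*For method (1.2), condition (2.5) is equivalent to Lipschitz continuity of $\big((F^{-1})'''\big)^3$ near $F(x^*)$.*

The existence of the higher derivatives will come from the next result.

**Theorem 2.3.** *Let $1<p\le2m+4$ and $\sigma=(p-1)/(m+1)$. Suppose that $F$ has stable order $p$, or that $X=Y=\mathbb R$ and $F$ has uniform order $p$. Then $F'\in\operatorname{Lip}(\beta)$ for every noninteger $\beta\in(0,\sigma]$. Conversely, if $\sigma\le2$ and $F'\in\operatorname{Lip}(\sigma)$, then $F$ has stable order $p$.*

We prepare the proofs by computing the error of one cycle. Multiplying by $F'(x^*)^{-1}$, we may assume that $Y=X$ and $F'(x^*)=I$. In this computation, constants and neighborhoods are uniform for $B\in\mathcal B_\Lambda$.

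It is convenient to prescribe the Newton iterate $a$ instead of the solution. For distinct $a,x$ near $x^*$, put
$$d=x-a,\qquad r=\|d\|,\qquad z=\tfrac13(x+2a),\qquad y=F_B(x)-F_B'(x)d.$$
Apply (2.2) to $F_B$ with this $y$, and let $R_j=y-F_B(u_j)$. Define
$$\begin{aligned}
A&=\tfrac12\big(3F'(z)-F'(x)\big),\qquad M=(A+B)^{-1},\qquad K=A-F'(a),\\
J&=F(x)-F(a)-\tfrac14\big(F'(x)+3F'(z)\big)d.
\end{aligned} \tag{2.6}$$
The quantities $A$, $K$ and $J$ do not depend on $B$.

By the inverse function theorem, $F_B$ is bi-Lipschitz near $x^*$, and $y=F_B(\hat x)$ for some $\hat x$ near $x^*$. The identity
$$F_B'(x)(a-\hat x)=F(\hat x)-F(x)-F'(x)(\hat x-x)$$
gives $\|a-\hat x\|\le\frac12\|x-\hat x\|$, so $r$ is comparable to $\|x-\hat x\|$. Conversely, every pair $\hat x\neq x$ near $x^*$ arises in this way. Hence, after shrinking neighborhoods, (2.3) is equivalent to
$$\|R_m\|=O(r^p)\qquad\text{for }a,x\text{ near }x^*. \tag{2.7}$$

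Since $B=M^{-1}-A$ and $A$ is close to $I$, we may prescribe $M$ instead of $B$. Stable order $p$ gives (2.7) uniformly on every set where $\|M\|$ and $\|M^{-1}\|$ are bounded. In particular it gives:

**(P)** Estimate (2.7) holds uniformly for $M$ in some ball about $I$.

Property (P) also follows if (2.3) holds with common $\rho,C$ for all $B$ near $0$.

Write $F[\xi,\xi']=\int_0^1F'(\xi+t(\xi'-\xi))\,dt$.

**Lemma 2.4.** *Let the oscillation of $F'$ on $U(a,2r)$ be at most $\omega$, where $\omega$ is small. Put $q=\frac34(F'(z)-F'(x))d$. Then $u_0=a+Mq+O(\omega^3r)$, $u_j-a=O(\omega r)$, and*
$$\begin{aligned}
R_0&=J+(A-F[a,u_0])Mq+O(\omega^3r),\\
R_{j+1}&=\big(A-F[u_j,u_{j+1}]-\nu M^{-1}S^2+O(\omega^3)\big)MR_j.
\end{aligned} \tag{2.8}$$

*Proof.* We have $S=F_B'(x)^{-1}(A-F'(x))=O(\omega)$ and $F_B'(x)^{-1}=(I+S)M$. Thus $\frac12(I+S)^{-1}Sd=Mq$. Since $H(t)=1-t/(2+2t)+O(t^3)$, the formula for $u_0$ follows. Next, $y-F_B(a)=J+q$, so
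$$R_0=J+(A+B)Mq-(F[a,u_0]+B)(u_0-a).$$
This gives the first line of (2.8).

Let $V(t)=(1+t)W(t)=1+\nu t^2+O(t^3)$. Then $u_{j+1}-u_j=V(S)MR_j$, and therefore
$$R_{j+1}=\Big((A-F[u_j,u_{j+1}])V(S)-M^{-1}(V(S)-I)\Big)MR_j.$$
Both $J$ and $q$ are $O(\omega r)$. Induction gives $R_j=O(\omega^{j+1}r)$ and $u_j-a=O(\omega r)$. In particular all $u_j$ lie in $U(a,2r)$, and the second line of (2.8) follows. □

**Lemma 2.5.** *Let $F'\in\operatorname{Lip}(\beta)$, where $0<\beta\le2$, and put $g(\beta)=\min\{\beta,1\}^2$. Set $Q=0$ if $\beta\le1$. If $\beta>1$, set*
$$Qv=\tfrac12F''(a)\big(MF''(a)(d,d),v\big)-\nu F''(a)\big(d,MF''(a)(d,v)\big).$$
*Then $K$ and $Q$ are $O(r^\beta)$, $J=O(r^{1+\beta})$, and*
$$R_m=\big((K+Q)M\big)^mJ+O\big(r^{1+(m+1)\beta+g(\beta)}\big). \tag{2.9}$$

*Proof.* The expressions $K$ and $J$ are linear in $F$. They vanish on polynomials of degree at most two and three, respectively. Taylor's formula gives their bounds, and the bound for $Q$ is immediate.

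If $\beta\le1$, take $\omega=O(r^\beta)$ in Lemma 2.4. Then $R_0=J+O(r^{1+2\beta})$, and the bracket in the second line of (2.8) equals $K+O(r^{\beta+\beta^2})$.

If $\beta>1$, take $\omega=O(r)$. Then $A-F[a,u_0]=K+O(r^2)$, so $R_0=J+O(r^{2+\beta})$. It follows that
$$u_j-a=Mq+O(r^{1+\beta})=-\tfrac12MF''(a)(d,d)+O(r^{1+\beta}).$$
Also $S=-MF''(a)(d,\cdot)+O(r^\beta)$. Expanding $F'$ about $a$, we find that the bracket equals $K+Q+O(r^{1+\beta})$. In both cases, multiplication gives (2.9). □

The scalar versions of $K$ and $J$ are as follows. For a continuous real function $\psi$, distinct $t,s$, and $w=(s+2t)/3$, let
$$\mathcal K\psi(t,s)=\frac{3\psi(w)-\psi(s)}2-\psi(t),\qquad
\mathcal J\psi(t,s)=\frac1{s-t}\int_t^s\psi-\frac{3\psi(w)+\psi(s)}4.$$
Here a *quadratic* means a polynomial of degree at most two. A quadratic $P$ satisfies $\mathcal JP=0$ and $\mathcal KP=-P''(s-t)^2/6$.

**Lemma 2.6.** *If $\psi$ is continuous on an open interval and $\mathcal K\psi(t,s)\,\mathcal J\psi(t,s)=0$ for all $t<s$ in it, then $\psi$ is a quadratic.*

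*Proof.* Suppose first that $\mathcal J\psi=0$ near $(t_0,s_0)$. We claim that $\psi$ agrees with one quadratic near all three points $t_0$, $w_0=(s_0+2t_0)/3$ and $s_0$.

For smooth $\psi$, differentiation of $(s-t)\mathcal J\psi=0$ with respect to $s$ gives
$$2(\psi(s)-\psi(w))=(s-w)(\psi'(s)+\psi'(w)).$$
Regard $s,w$ as independent and apply $\partial_s\partial_w$. We obtain $\psi''(s)=\psi''(w)$, so $\psi$ is a quadratic near $s_0$. Subtract that quadratic. Then $-2\psi(w)=(s-w)\psi'(w)$ for an interval of values of $s$, so $\psi=0$ near $w_0$. Now $\int_t^s\psi=0$, which gives $\psi=0$ near $t_0$. For continuous $\psi$, the mollifications satisfy the same equation on a fixed neighborhood of $(t_0,s_0)$, and the claim follows in the limit.

The function $\mathcal K\psi(t,s)/(s-t)^2$ is continuous on the connected set $\{t<s\}$. By the claim, each of its nonzero level sets is open as well as closed. It is therefore constant. If the constant is nonzero, then $\mathcal J\psi\equiv0$, and $\psi$ is locally, hence globally, a quadratic. If it is zero, letting $s\to t$ shows that every mollification of $\psi$ has vanishing second derivative. Then $\psi$ is affine. □

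The next lemma supplies compactness without any assumption of equicontinuity. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For sequences indexed by $n$ in this section, $\lim$ means the limit along $\mathcal U$. "Almost all $n$" means all $n$ in a member of $\mathcal U$, and sequences need only be defined for almost all $n$.

**Lemma 2.7.** *Let $\Psi_n$ be real $C^1$ functions on the ball $U(0,3)$ of a Banach space, with $\|\Psi_n'\|\le1$. Let $e_n$ be unit vectors, let $c_n\in\mathbb R$, and put $\psi_n(\xi)=\Psi_n'(\xi)e_n$. For $|t|<2$, write $\xi_n\rightsquigarrow t$ if $\lim\|\xi_n-te_n\|=0$, and set*
$$Z(t)=\{\lim\psi_n(\xi_n):\xi_n\rightsquigarrow t\}.$$
*Suppose that whenever $a_n\rightsquigarrow t$, $x_n\rightsquigarrow s\ne t$ and $z_n=(x_n+2a_n)/3$, at least one of the following holds:*

*(i) $\lim\big[\Psi_n(se_n)-\Psi_n(te_n)-\frac14(s-t)(3\psi_n(z_n)+\psi_n(x_n))\big]=0$;*

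*(ii) $\lim\big[\frac12(3\psi_n(z_n)-\psi_n(x_n))+c_n(s-t)^2\big]\in\overline{Z(t)}$.*

*Then each $Z(t)$ consists of a single number $\psi(t)$, the function $\psi$ is a quadratic, and $\lim\max_{|t|\le1}|\psi_n(te_n)-\psi(t)|=0$.*

*Proof.* The intermediate value theorem, applied on the segments joining two sequences, shows that $Z(t)$ is an interval in $[-1,1]$. Let $\lambda(t)$ be its length.

Take distinct $t,w\in(-2,2)$ such that $s=3w-2t\in(-2,2)$, and let $x_n=se_n$. Given $\zeta\in Z(w)$, choose $z_n\rightsquigarrow w$ with $\lim\psi_n(z_n)=\zeta$. Then $a_n=(3z_n-x_n)/2\rightsquigarrow t$. Alternative (i) can hold for at most one value of $\zeta$. For every other value, (ii) says that $\frac32\zeta$, plus a constant independent of $\zeta$, lies in $\overline{Z(t)}$. Hence
$$\lambda(t)\ge\tfrac32\lambda(w).$$
If $t$ is close to $w$, their roles can be exchanged. Thus $\lambda\equiv0$, and we may write $Z(t)=\{\psi(t)\}$.

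Fix $t$ and $\varepsilon>0$. Let $\delta_n\in[0,\infty]$ be the distance from $t$ to the set of $t'\in(-2,2)$ with $|\psi_n(t'e_n)-\psi(t)|>\varepsilon$. If $\lim\delta_n=0$, then $Z(t)$ has a second point. So $\lim\delta_n>0$. Consequently $\psi$ is continuous, and a finite covering shows that $\psi_n(te_n)$ tends to $\psi(t)$ along $\mathcal U$ uniformly on compact subintervals.

Let $c=\lim c_n$, and take $a_n=te_n$, $x_n=se_n$. The alternatives become $\mathcal J\psi(t,s)=0$ and $\mathcal K\psi(t,s)+c(s-t)^2=0$. If $c$ is finite, apply Lemma 2.6 to $\psi(t)-3ct^2$. Otherwise the first alternative always holds, and that lemma applies to $\psi$. □

**Lemma 2.8.** *Let $0<\gamma\le3$ and $\kappa\in\mathbb R$. Let $\psi$ be continuous on $[-\rho,\rho]$, with $|\psi|\le C_1$. Suppose that for $0<h\le\rho$ and all distinct $t,s\in[-h,h]$,*
$$\min\big\{|\mathcal K\psi(t,s)+\kappa(s-t)^2|,\ |\mathcal J\psi(t,s)|\big\}\le C_1h^\gamma. \tag{2.10}$$
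*Then the uniform distance $E(h)$ from $\psi$ to the quadratics on $[-h,h]$ is at most $CC_1h^\gamma$, where $C$ depends only on $\rho$ and $\gamma$.*

*Proof.* We claim that there is an absolute constant $C_0$ with the following property. If, for a continuous function on $[-3,3]$ and some $\kappa$, the minimum in (2.10) never exceeds $\eta$, then
$$E(1)\le3^{-4}E(3)+C_0\eta.$$
Otherwise choose a counterexample $\psi_n$ for each constant $n$. Subtract its best quadratic approximation on $[-3,3]$ and divide by the error. This changes $\kappa_n$ and rescales $\eta_n$, and leaves us with
$$|\psi_n|\le1,\qquad \eta_n<1/n,\qquad E_n(1)>3^{-4}.$$
Lemma 2.7 applies on $\mathbb R$, with $e_n=1$, $c_n=\kappa_n$ and $\Psi_n'=\psi_n$. It gives $\lim E_n(1)=0$, a contradiction.

Rescaling the claim yields $E(h/3)\le3^{-4}E(h)+C_0C_1h^\gamma$. Since $\gamma<4$, iteration from $h=\rho$ completes the proof. □

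We also use two standard facts.

**(F1)** Suppose that a polynomial map of degree at most $k$ between normed spaces is bounded by $1$ on a ball of radius $\varepsilon$ whose center has norm one. Then its homogeneous parts are bounded on the unit ball by a constant depending only on $k$ and $\varepsilon$. This follows by Lagrange interpolation, first on lines through the center and then on lines through the origin.

**(F2)** Let $\gamma\in(0,3)$ be noninteger. If
$$\Big\|\sum_{k=0}^4(-1)^k\binom4kF(b+(k-2)v)\Big\|=O(\|v\|^{1+\gamma})$$
uniformly for $b$ near $x^*$ and small $v$, then $F'\in\operatorname{Lip}(\gamma)$. For real functions on $\mathbb R^n$, this is the classical description of Hölder spaces by differences, with equivalence of norms [12]. For Banach spaces, apply it to $\ell\circ F$, $\|\ell\|\le1$, on affine subspaces through $x^*$ of dimension at most five. The constants are uniform, so the difference quotients converge in norm to bounded multilinear derivatives with the required Hölder bound. See also [8].

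*Proof of Theorem 2.3.* The converse assertion follows from Lemma 2.5 with $\beta=\sigma$. We prove the direct assertion in two steps. For $e\in X$ and $\ell\in X^*$, let $e\otimes\ell$ denote the operator $v\mapsto\ell(v)e$.

*Step 1: $F'$ is Hölder continuous.* Put $\omega(b,h)=\sup_{\xi\in U(b,h)}\|F'(\xi)-F'(b)\|$. We claim that, for some large integer $n$,
$$\omega(b,h/n)\le\tfrac12\omega(b,10h)+nh^\sigma\qquad\big(b\in U(x^*,1/n),\ 0<h<1/n\big). \tag{2.11}$$
Iteration of (2.11) gives $\omega(b,h)=O(h^\beta)$ for small $\beta>0$, as required.

Suppose that $b_n,h_n$ violate (2.11) for every large $n$, and let $\omega_n=\omega(b_n,10h_n)$. Then $\omega_n\to0$ and $\omega_n>nh_n^\sigma$. Choose $\xi_n$ with $\|\xi_n\|<1/n$, a unit vector $e_n$ and a unit functional $\ell_n$ such that
$$\big|\ell_n\big((F'(b_n+h_n\xi_n)-F'(b_n))e_n\big)\big|>\tfrac12\omega_n,\qquad \ell_n(e_n)\ge0.$$
On the real line take $e_n=\ell_n=1$. Define
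$$\Psi_n(\xi)=\frac{\ell_n\big(F(b_n+h_n\xi)-h_nF'(b_n)\xi\big)}{h_n\omega_n}.$$
Then $\|\Psi_n'\|\le1$ on $U(0,3)$, and $Z(0)$ contains both $0$ and a number of modulus at least $\frac12$. We obtain a contradiction by verifying the hypothesis of Lemma 2.7 with $c_n=0$.

Given $a_n\rightsquigarrow t$ and $x_n\rightsquigarrow s\ne t$, run a cycle with $a=b_n+h_na_n$ and $x=b_n+h_nx_n$. For almost all $n$, we have $r<4h_n$ and $U(a,2r)\subset U(b_n,10h_n)$. In the case of stable order, fix $\tau\in(0,1)$ and prescribe
$$M=e_n\otimes\ell_n+\tau I.$$
This is permitted because $\|M\|\le2$ and $\|M^{-1}\|\le\tau^{-1}+\tau^{-2}$.

Put $K_j=A-F[u_j,u_{j+1}]$. By Lemma 2.4, for almost all $n$ we have $\|K_j\|\le3\omega_n$, $\|J\|\le8\omega_nh_n$ and
$$R_m=K_{m-1}M\cdots K_0MJ+O_\tau(\omega_n^{m+2}h_n).$$
On the other hand, (2.7) gives $R_m=O_\tau(h_n^p)=o(\omega_n^{m+1}h_n)$. Apply $\ell_n$ and expand each factor $M$. With $C_m$ depending only on $m$, we get
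$$\left|\lim\frac{\ell_n(J)}{\omega_nh_n}\right|\ \prod_{j=0}^{m-1}\left|\lim\frac{\ell_n(K_je_n)}{\omega_n}\right|\le C_m\tau. \tag{2.12}$$
The first limit is the one in (i), and it does not depend on $\tau$. By the mean value theorem for integrals,
$$\frac{\ell_n(K_je_n)}{\omega_n}=\tfrac12\big(3\psi_n(z_n)-\psi_n(x_n)\big)-\psi_n(\xi_{n,j}),$$
where $b_n+h_n\xi_{n,j}\in[u_j,u_{j+1}]$. Since $u_j-a=O_\tau(\omega_nh_n)$, we have $\xi_{n,j}\rightsquigarrow t$. If (i) fails, (2.12) therefore places the limit in (ii) within $O(\tau^{1/m})$ of $Z(t)$. Letting $\tau\to0$ proves (ii).

In the real case with uniform order, take $B=0$. Then $M=1/A\to1$, so (2.12) holds with right-hand side zero, and the conclusion is the same.

*Step 2: the exponent improves.* This step uses only Hölder continuity of $F'$, together with either (P) or uniform order $p$ on the real line. Suppose that $F'\in\operatorname{Lip}(\beta)$, $0<\beta\le2$, and put
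$$\gamma=\min\{\sigma,\ \beta+\theta g(\beta)\}.$$
By (2.7) and (2.9),
$$\big((K+Q)M\big)^mJ=O\big(r^{1+(m+1)\gamma}\big). \tag{2.13}$$

Assume (P). For fixed $a,x$, the left side is a polynomial in $M$. Its homogeneous parts of degrees $m$ and $2m$ are $(KM)^mJ$ and $(QM)^mJ$. By (F1), they satisfy the same estimate for all $\|M\|\le1$. Take $M=e\otimes\ell$, where $d=\pm re$ and $\|\ell\|\le1$, and apply $\ell$. We obtain
$$|\ell(Ke)|^m|\ell(J)|=O\big(r^{1+(m+1)\gamma}\big) \tag{2.14}$$
and, if $\beta>1$,
$$\big|(\tfrac12-\nu)\,r^2\,\ell(F''(a)e^2)^2\big|^m|\ell(J)|=O\big(r^{1+(m+1)\gamma}\big). \tag{2.15}$$
For $b$ near $x^*$, let $\psi(t)=\ell(F'(b+te)e)$. If $a=b+te$ and $x=b+se$, then $\ell(Ke)=\mathcal K\psi(t,s)$ and $\ell(J)=(s-t)\mathcal J\psi(t,s)$. Thus (2.14) gives (2.10) with $\kappa=0$, uniformly in $b,e,\ell$.

In the real case with $B=0$, (2.13) gives $\min\{|K+Q|,|J|/r\}=O(r^\gamma)$. For $a,x\in[b-h,b+h]$, we have $Q=\kappa d^2+O(h^{1+\beta})$. Here $\kappa=0$ if $\beta\le1$, and $\kappa=(\frac12-\nu)F''(b)^2/F'(b)$ otherwise. Since $\gamma\le1+\beta$, (2.10) holds for $\psi(t)=F'(b+t)$.

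In either case, Lemma 2.8 and integration show that $t\mapsto\ell(F(b+te))$ lies within $O(h^{1+\gamma})$ of a cubic polynomial on $[-h,h]$. Fourth differences annihilate cubics. By (F2), $F'\in\operatorname{Lip}(\beta')$ for every noninteger $\beta'\in(0,\gamma]$.

The gain $\theta g(\beta)$ is positive and nondecreasing in $\beta$. Moreover, $\gamma=\sigma$ when $\beta=2$, because $\sigma\le2+\theta$. Finitely many repetitions therefore reach $\gamma=\sigma$. □

*Proof of Theorems 2.1 and 2.2.* Let $\Phi=N$ for Theorem 2.1. For Theorem 2.2, let $\Phi=|\Gamma|$ and $B=0$. Whenever $F'''$ is $\theta$-Hölder, we use Lemma 2.5 with $\beta=2$. Its remainder is then $O(r^{2m+4})$, and Taylor's formula gives
$$K=-\tfrac16F'''(a)(d,d,\cdot)+O(r^{2+\theta}),\qquad \|J\|\le Cr^3\delta, \tag{2.16}$$
where $\delta=\max_{\xi\in[a,x]}\|F'''(\xi)-F'''(a)\|=O(r^\theta)$. In the setting of Theorem 2.2, it also gives
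$$K+Q=-\tfrac16\Gamma(a)d^2+O(r^{2+\theta}). \tag{2.17}$$

*Sufficiency.* In both settings,
$$\|F'''(x)-F'''(x')\|\le2\max\{\Phi(x),\Phi(x')\}+C\|x-x'\|.$$
For $\Phi=|\Gamma|$, this holds because $\Gamma-F'''$ is of class $C^1$. Combining it with (2.4) or (2.5), we get $\|F'''(x)-F'''(x')\|^{m+1}=O(\|x-x'\|)$. So $F'''$ is $\theta$-Hölder.

Now (2.16) or (2.17) gives $\|K+Q\|\le Cr^2(\Phi(a)+r^\theta)$. The hypothesis gives $\Phi(a)^m\delta\le\alpha r$. Therefore
$$\|R_m\|\le Cr^{2m+3}\big(\Phi(a)^m+r^{m\theta}\big)\delta+Cr^{2m+4}=O(r^{2m+4}).$$
For Theorem 2.1, this estimate is uniform on each $\mathcal B_\Lambda$. This proves (b)⇒(a) and the sufficiency in Theorem 2.2. Also (a)⇒(c), since $\mathcal B$ is open and nonempty.

*Reduction of (c) to (P).* For each integer $\Lambda$, choose $\rho_\Lambda$ so that $T_B(\hat x,x)$ is defined and continuous in $B\in\mathcal B_\Lambda$ for $\hat x,x\in U(x^*,\rho_\Lambda)$. For each integer $k\geq1$, the set of $B\in\mathcal B_\Lambda$ satisfying (2.3) with $p=2m+4$, $C=k$ and $\rho=\min\{\rho_\Lambda,1/k\}$ is closed. Under (c), one of these sets has an interior point $B_0$. Replace $F$ by $F_{B_0}$ and normalize again. This affects neither (b) nor the Hölder continuity of $F'$, and now (P) holds.

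*Necessity.* Assume (a), or (c) with $F'$ Hölder continuous, or uniform order $2m+4$ on the real line. The proof of Theorem 2.3 shows that $F'''$ exists and is $\theta$-Hölder. Its estimates hold with $\beta=2$ and $\gamma=2+\theta$, so their right-hand sides are $O(r^{2m+4})$.

For a unit vector $e$, put
$$\Phi(a,e)=\|F''(a)e^2\|^2+\|F'''(a)e^3\|$$
for Theorem 2.1, and $\Phi(a,e)=|\Gamma(a)|$ for Theorem 2.2. We claim that
$$\Phi(a,d/r)^m\|J\|\le Cr^4. \tag{2.18}$$
Observe that $r^{m(2+\theta)}\|J\|=O(r^{2m+4})$. On the real line, (2.18) thus follows from (2.13) and (2.17). For Theorem 2.1, (2.14)–(2.16) and $\nu\ne\frac12$ give, with $e=d/r$,
$$\big(\ell(F''(a)e^2)^2+|\ell(F'''(a)e^3)|\big)^m|\ell(J)|\le Cr^4\qquad(\|\ell\|\le1).$$
For any three vectors $v_1,v_2,v_3$ there is an $\ell$ with $\|\ell\|\le1$ and $|\ell(v_i)|\ge\|v_i\|/12$ for all $i$. Indeed, take norming functionals $\ell_i$ and put $\ell=\frac13\sum t_i\ell_i$, with the $t_i$ independent and uniform on $[-1,1]$. Each inequality fails with probability at most $\frac14$. Applying this to $F''(a)e^2$, $F'''(a)e^3$ and $J$ proves (2.18).

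Fix $b$ near $x^*$ with $\Phi(b)>0$. By polarization, some unit vector $e_0$ satisfies $\Phi(b,e_0)\ge\Phi(b)/10$. For unit vectors $e$, we also have $|\Phi(b,e)-\Phi(b,e_0)|\le4\Phi(b)\|e-e_0\|$. By continuity of $F''$ and $F'''$ and by (2.18), there is a ball $\Omega$ about $b$ such that
$$\|J\|\le C\Phi(b)^{-m}t^4 \tag{2.19}$$
whenever $a\in\Omega$, $d=tv$, $\|v-e_0\|\le1/200$ and $t>0$ is small. The constant is independent of $b$.

Restrict $\ell\circ F$, $\|\ell\|\le1$, to $b+X_0$, where $X_0$ is any finite-dimensional subspace containing $e_0$. Mollify it there, obtaining $f_\varepsilon$. Since $J$ is linear in $F$ and commutes with translations, (2.19) holds for $f_\varepsilon$ on a slightly smaller ball. For a smooth function $f$, the expression $J$ equals
$$-\tfrac1{216}\,t^4f^{(4)}(a)v^4+o(t^4).$$
Hence $|f_\varepsilon^{(4)}(a)v^4|\le C\Phi(b)^{-m}$ for $v\in X_0$ with $\|v-e_0\|\le1/200$. By (F1) and polarization, $\|f_\varepsilon^{(4)}\|\le C\Phi(b)^{-m}$, with $C$ independent of $X_0$, $\ell$ and $\varepsilon$. Letting $\varepsilon\to0$ shows that $F'''$ is Lipschitz on $\Omega$ with constant $C\Phi(b)^{-m}$.

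The function $\Phi$ is $\theta$-Hölder. So there is a $c>0$ such that $\Phi\ge\frac12\Phi(x)>0$ on the segment $[x,x']$ whenever $\|x-x'\|<c\Phi(x)^{m+1}$. In that case, adding the local Lipschitz estimates along the segment gives
$$\Phi(x)^m\|F'''(x)-F'''(x')\|\le C\|x-x'\|.$$
In the remaining case, $\Phi(x)^m\le C\|x-x'\|^{m\theta}$, and the same inequality follows from the $\theta$-Hölder continuity of $F'''$. This proves (2.4) and (2.5).

Finally, let $m=2$ and $\nu=0$ on the real line. Since $\Gamma-F'''$ is Lipschitz, (2.5) is equivalent to $\Gamma(x)^2|\Gamma(x)-\Gamma(x')|=O(|x-x'|)$. The inequalities
$$\tfrac34u^2\le u^2+uv+v^2\le\tfrac32(u^2+v^2)$$
show that this is equivalent to Lipschitz continuity of $\Gamma^3$. The identity $(F^{-1})'''\circ F=-\Gamma/(F')^4$ finishes the proof. □

**Remark 2.9.** (a) If $F''(x^*)\ne0$ or $F'''(x^*)\ne0$, then (2.4) is equivalent to (1.3) near $x^*$. For such operators, any hypothesis that yields stable order eight for (1.2) must imply Jaiswal's condition locally.

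(b) For method (1.2), Theorem 2.3 shows what a Hölder condition on the first derivative provides. An exponent $\beta\le1$ gives stable order $1+3\beta$, so a Lipschitz derivative gives order four. Any stable order above four forces $F''$ to exist and be Hölder continuous.

(c) The necessity statements use uniformity in the right-hand side. We do not characterize the order for a single value of $y$. When $\nu=\frac12$, condition (2.4) remains sufficient, but we do not claim that it is necessary.

## 3. Numerical examples

All examples concern method (1.2).

**Example 3.1.** Let $X=Y$ be a Hilbert space, let $x^*=0$, and define
$$F(x)=x+\|x\|^{7/3}x.$$
Then $F$ is of class $C^3$ and $N(x)=O(\|x\|^{1/3})$. For $x\ne0$, we have $\|F^{(4)}(x)\|=O(\|x\|^{-2/3})$. Treating the cases $\|x-x'\|\le\|x\|/2$ and $\|x-x'\|>\|x\|/2$ separately gives (2.4), so $F$ has stable order eight. However, $F'''$ is not Hölder at $0$ with any exponent above $1/3$. That exponent is therefore sharp.

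For $X=\mathbb R$ and $y=0$, put $\mu=3^{-4/3}$. As $x\downarrow0$, we have $J\sim\frac16(1-5\mu)x^{10/3}$, and each bracket in the second line of (2.8) is asymptotic to $\frac53(\mu-1)x^{7/3}$. Since $F$ is odd, every sufficiently small $x_0\ne0$ gives
$$\lim_{n\to\infty}\frac{|x_{n+1}|}{|x_n|^8}=\frac{25}{54}(1-\mu)^2(5\mu-1)\approx0.0426.$$
Adding $x+x^2$ to this function makes $\Gamma(0)=-6$ and leaves $F'''$ unchanged. By Theorem 2.2, uniform order eight is lost. This proves the assertions about $F_1$ and $F_2$ in the Introduction.

**Example 3.2.** Let $X=Y=C[0,1]$ and $x^*=0$. For $f\in C^1(\mathbb R)$ with $f'(0)=0$, define
$$F(\varphi)(s)=\varphi(s)-s\int_0^1t\,f(\varphi(t))\,dt.$$
The case $f(u)=5u^3$ is Example 3.2 of [1]. We show that $F$ has stable order eight if and only if $f'''$ exists and is Lipschitz near $0$.

Sufficiency follows from Theorem 2.1. Conversely, stable order eight makes $F$ of class $C^3$, and restriction to constant functions shows that $f\in C^3$ near $0$. For $k=2,3$,
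$$\|F^{(k)}(\varphi)\|=\int_0^1t\,|f^{(k)}(\varphi(t))|\,dt,$$
and the analogous formula holds for differences. Unless $f$ is affine near $0$, fix a small $c_1$ with $f''(c_1)\ne0$. For small $c,c'$, let $\varphi$ equal $c_1$ on $[0,\frac13]$, equal $c$ on $[\frac12,1]$, and be affine in between. Applying (2.4) to $\varphi$ and $\varphi+c'-c$ gives
$$\frac38\left(\frac{|f''(c_1)|}{18}\right)^4|f'''(c)-f'''(c')|\le\alpha|c-c'|.$$

**Example 3.3.** Let $X=Y=\mathbb R^2$, $x^*=0$ and $F(\xi_1,\xi_2)=(\xi_1,\ \xi_2+\xi_1|\xi_1|)$. Jarratt's step finds the first coordinate of the solution exactly, and the first correction finds the second. Thus $F$ has every uniform order, although $F''(0)$ does not exist. The linear perturbations in Theorem 2.1 therefore cannot be omitted, even in dimension two. Since $F'$ is Lipschitz, that theorem also shows that $F+B$ has uniform order eight only for a meagre set of matrices $B$.

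**Example 3.4.** The function $f(x)=x^3\ln x^2+x^5-x^4$, with $f(0)=0$, motivates the analysis in [1]. It is analytic near its simple zero $x^*=1$, so it has stable order eight there.

To place the singularity at the solution, take $F(x)=x+f(x)$ and $x^*=0$. Then $F'\in\operatorname{Lip}(\beta)$ for every $\beta<2$, whereas $F'''(0)$ does not exist. By Theorem 2.3, $F$ has stable order $p$ for every $1<p<7$, and has no uniform order greater than seven.
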